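# Well-posedness and convergence rates for momentum methods in the training of deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based training is often studied through a differential equation that is meant to describe small learning rates. For artificial neural networks (ANNs) with the rectified linear unit (ReLU) activation, this equation has a discontinuous right-hand side. It is then unclear whether it determines a trajectory, whether the algorithm converges to that trajectory, and whether smoothing the activation gives the same one. We answer these questions affirmatively for momentum methods, for every fully-connected architecture and every compactly supported data distribution. Besides a random initialization of the parameters, we need an arbitrarily small random initial velocity or an arbitrarily small Gaussian gradient noise. Almost surely, the heavy-ball differential inclusion then has exactly one solution. The methods of Polyak and Nesterov converge to it at the rates known for smooth losses, jointly in the step size, the batch size, the sample size, and the smoothing. Two counterexamples show that neither the momentum nor the additional randomness can be dropped in general.

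## 1 Introduction

Much of the theory of deep learning replaces the training algorithm by its continuous-time limit. For smooth losses this step is justified by Gronwall's inequality. For ReLU networks that argument fails, because the gradient jumps whenever a neuron changes sign on a data point. Two remedies are common. One works with a differential inclusion, whose solutions need not be unique. The other smooths the activation, which need not reproduce the behaviour of the ReLU network. In this article we show that for momentum methods both remedies lead to one trajectory, and that the algorithm follows it.

We first fix the objects in the main result. Let $L\ge2$, $\ell_0,\dots,\ell_L\in\mathbb N$, and $d=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$. Write $\theta=(W^k,b^k)_{k=1}^L\in\mathbb R^d$ for the weights and biases. Let $\mu$ be a probability measure on $\mathbb R^{\ell_0}\times\mathbb R^{\ell_L}$ with compact support $E$, and let $H\in C^2(\mathbb R^{\ell_L}\times\mathbb R^{\ell_L}\times\mathbb R^d,[0,\infty))$ be the loss function. For $A,a\colon\mathbb R\to\mathbb R$, applied componentwise, and $(x,y)\in E$ put

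$$
\begin{aligned}
N^1&=W^1x+b^1, & N^{k+1}&=W^{k+1}A(N^k)+b^{k+1},\\
\beta^L&=\nabla_1H(N^L,y,\theta), & \beta^k&=a(N^k)\odot (W^{k+1})^\top\beta^{k+1}.
\end{aligned}\tag{1.1}
$$

The backpropagation gradient $g_{A,a}(\theta,x,y)$ is the sum of $\nabla_3H(N^L,y,\theta)$ and the vector with $b^k$-component $\beta^k$ and $W^k$-component $\beta^kA(N^{k-1})^\top$, where $A(N^0)$ stands for $x$. For the *ReLU pair* $A(u)=u^+$, $a=\mathbf 1_{(0,\infty)}$ we define the risk and its generalized gradient by

$$
\mathcal L(\theta)=\int H(N^L,y,\theta)\,d\mu,\qquad \mathcal G(\theta)=\int g_{A,a}(\theta,x,y)\,d\mu .
$$

The Clarke subdifferential of $\mathcal L$ is denoted by $\partial\mathcal L$.

For $r\ge0$ let $\varphi(u,r)=\min\{1,r^2/u^2\}$ if $u\ne0$, and let $\varphi(0,r)=1$. We call a pair $(A,a)$ of measurable functions an *$\varepsilon$-approximation* if for all $u\in\mathbb R$

$$
|A(u)-u^+|\le\varepsilon\qquad\text{and}\qquad|a(u)-\mathbf 1_{(0,\infty)}(u)|\le2\varphi(u,\varepsilon).\tag{1.2}
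$$

The ReLU with any slope in $[0,1]$ at the origin is a $0$-approximation. Softplus, GELU, and SiLU with sharpness $n$, paired with their derivatives, are $O(1/n)$-approximations.

The algorithm has a step size $h\in(0,1]$, a look-ahead parameter $\lambda\in[0,1]$, an $\varepsilon$-approximation $(A,a)$, a sample size $M$, and a batch size $m$. Given $\gamma,\sigma\ge0$, initial values $\Theta_0,V_0$, and a standard Brownian motion $B$ in $\mathbb R^d$, it reads

$$
\begin{aligned}
\Gamma_k&=\frac1m\sum_{j=1}^mg_{A,a}(\Theta_k+\lambda hV_k,X_{k,j}),\\
V_{k+1}&=(1-\gamma h)V_k-h\Gamma_k+\sigma(B_{(k+1)h}-B_{kh}),\qquad \Theta_{k+1}=\Theta_k+hV_{k+1}.
\end{aligned}\tag{1.3}
$$

Here $\nu$ is the empirical measure of $M$ independent samples from $\mu$ and, given $\nu$, the data points $X_{k,j}$ are independent with law $\nu$. All of this sampling is independent of $(\Theta_0,V_0,B)$. We allow $M=\infty$, which means $\nu=\mu$, and $m=\infty$, which means that the average in (1.3) is the integral with respect to $\nu$.

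**Theorem 1.1.** *Let $\gamma,\sigma\in[0,\infty)$, let $\Theta_0$, $V_0$, and $B$ be independent, assume that $\Theta_0$ has a Lebesgue density, and assume that $\sigma>0$ or that $V_0$ has a Lebesgue density. Then there exists a stochastic process $\theta$ with paths in $C^1([0,\infty),\mathbb R^d)$ such that*

*(i) almost surely $\theta(0)=\Theta_0$ and for all $t\ge0$*

$$
\theta'(t)=V_0-\int_0^t\big(\gamma\theta'(s)+\mathcal G(\theta(s))\big)\,ds+\sigma B_t,\tag{1.4}
$$

*(ii) almost surely, for every $T>0$, the restriction $\theta|_{[0,T]}$ is the only $\vartheta\in C^1([0,T],\mathbb R^d)$ with $\vartheta(0)=\Theta_0$ for which there is a measurable $\zeta$ with*

$$
\vartheta'(t)=V_0-\int_0^t(\gamma\vartheta'+\zeta)\,ds+\sigma B_t\ \text{ for all }t,\qquad\zeta(t)\in\partial\mathcal L(\vartheta(t))\ \text{ for almost all }t,\tag{1.5}
$$

*and*

*(iii) for all $T>0$ and $p\in(0,1)$ there exists $K<\infty$ such that for all choices of $h,\lambda,\varepsilon,(A,a),M,m$ with $\mathcal E:=h+\varepsilon+\sqrt{h/m}+M^{-1/2}\le1/K$ we have*

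$$
\mathbb P\Big(\max_{kh\le T}\big(\|\Theta_k-\theta(kh)\|+\|V_k-\theta'(kh)\|\big)\le K\mathcal E\Big)\ge1-p.\tag{1.6}
$$

Theorem 1.1 is a consequence of Theorem 3.3 below. We add some explanations.

For $\sigma=0$, the scheme (1.3) is momentum stochastic gradient descent with learning rate $h^2$ and momentum factor $1-\gamma h$. The choice $\lambda=0$ gives Polyak's method, and $\lambda=1-\gamma h$ gives Nesterov's. The initial velocity may be Gaussian with arbitrarily small variance.

For $\sigma>0$, equation (1.4) is the underdamped Langevin equation and (1.3) is a stochastic gradient Hamiltonian Monte Carlo method [11]. In this case the process may start at rest, and item (ii) is path-by-path uniqueness.

The measure $\mu$ may be a finite data set, have a density, or be singular. The function $H$ may be the squared loss or the cross-entropy loss, with or without weight decay. By (1.6), the limits $h\to0$, $\varepsilon\to0$, and $M\to\infty$ can be taken at any relative speed. The limit depends neither on the batch size nor on the smoothing nor on the slope assigned to the kink. The constant $K$ depends on the architecture and on $T$, and we make no claim about its size.

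Section 4 shows that the hypotheses are needed. Without momentum, the limits of small step size and small smoothing fail to commute on an open set of initial values, for every architecture with scalar output and almost every finite data set with at least two points (Proposition 4.1). With $\sigma=0$ and $V_0=0$, uniqueness can fail on an open set of initial values (Proposition 4.2). The second example uses a specially designed smooth regularizer. We do not know whether the same failure is possible for the plain squared loss.

### 1.1 Literature review

Continuous-time limits of momentum methods are well understood for smooth objectives; see, for instance, [20]. For ReLU networks the existence of a limit is a recognized difficulty. Cohen et al. [13] define the gradient flow as the small-step limit, provided that it exists, and point out that it is not guaranteed to exist for ReLU networks. Lyu et al. [24, Assumption 4.6] assume that certain trajectories do not branch. Non-uniqueness is also noted in [6], and the behaviour of neurons on the boundary of the inactive region is discussed in [25]. Liang, Jacobs, and Montúfar [23] analyze smooth activations and pass to the ReLU afterwards.

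The closest well-posedness theorem for ANNs that we know is due to Eberle, Jentzen, Riekert, and Weiss [17]. It treats the gradient flow for one hidden layer and inputs with a bounded density, and it gives uniqueness within a restricted class of solutions. For deep networks, the results in [3, 4] and, with momentum, [8, 21] relate the iterates to the *set* of solutions of an inclusion. They do not single out a solution or give a rate of approximation. The generalized gradient $\mathcal G$ of deep networks under general data distributions is studied by Dereich, Do, Jentzen, and Weber [16], who show that it agrees almost everywhere with the gradient of the risk. As in [16, 22], we use the biases to move the preactivations of individual neurons.

For Newton's equation with a force of bounded variation, Bouchut [5] and Ambrosio [2] obtain uniqueness within the class of flows with bounded compression. This notion does not give uniqueness of individual trajectories, which can fail on sets of positive measure even for divergence-free Sobolev vector fields [7]. Nor does it give a linear error bound. For $\sigma>0$, the strong uniqueness theorems [10, 18, 26] require at least $2/3$ of a derivative of the force in the position variable, in a Hölder norm or in $L^q$ with large $q$. A force with a jump does not have this regularity. To our knowledge, Theorem 1.1 is the first uniqueness theorem, and the first trajectory-wise convergence rate, for momentum training of ReLU networks of arbitrary depth on arbitrary compactly supported data.

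Three ideas in our proof have earlier sources. Estimating the logarithm of the distance between two trajectories is the method of Crippa and De Lellis [14]. That integration along the trajectories of a second-order equation compensates for a rough force was used by Champagnat and Jabin [9] and by Jabin and Masmoudi [19]. Excluding singular encounters by Liouville's theorem is classical [1]. The new ingredient is Lemma 2.4. It bounds the amplification of errors by an integrable weight that is evaluated along only one of the two trajectories. The other trajectory is arbitrary, and so it can be a competing solution or the output of an algorithm.

### 1.2 Structure of this article

Section 2 proves a deterministic stability estimate. Section 3 shows that its hypothesis holds almost surely and proves Theorem 1.1. Section 4 contains the two counterexamples.

## 2 Stability analysis for momentum dynamics with discontinuous gradients

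The main result of this section is Proposition 2.5. It states that a path is Lipschitz stable if a functional $J$, which penalizes slow passages near the kinks, is finite along it. Subsection 2.1 defines $J$, Subsection 2.2 bounds the oscillation of the generalized gradient, and Subsection 2.3 integrates this bound in time.

### 2.1 Mathematical framework

**Setting 2.1.** Let the architecture, $\mu$, $E$, $H$, $\gamma$, and $\sigma$ be as in Section 1. Let $\mathcal Z$ be the finite family of polynomials

$$
z(\theta,x)=\Big[W^kS_{k-1}\big(\cdots W^2S_1(W^1x+b^1)+b^2\cdots\big)+b^k\Big]_i,
$$

where $1\le k\le L-1$, $1\le i\le\ell_k$, and $S_1,\dots,S_{k-1}$ are diagonal matrices with entries in $\{0,1\}$. For $k=1$ this means $z=[W^1x+b^1]_i$. For every probability measure $\nu$ on $E$ let $\mathcal G^\nu_{A,a}=\int g_{A,a}\,d\nu$, write $\mathcal G^\nu$ in the case of the ReLU pair, and let

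$$
\omega_\nu(\theta,r)=r+\sum_{z\in\mathcal Z}\int\varphi(z(\theta,x),r)\,d\nu,\qquad
\Psi_\nu(\theta,v)=\sum_{z\in\mathcal Z}\int\frac{d\nu}{|z(\theta,x)|+\langle\nabla_\theta z(\theta,x),v\rangle^4},
$$

with $1/0=\infty$. For every path $\theta\in C^1([0,T],\mathbb R^d)$ let

$$
J_{\nu,T}(\theta)=\int_0^T\Psi_\nu(\theta(t),\theta'(t))\,dt,\qquad
\|\theta\|_T=\sup_t\|\theta(t)\|+\sup_t\|\theta'(t)\|+\sup_{s\ne t}\frac{\|\theta'(t)-\theta'(s)\|}{|t-s|^{1/3}}.
$$

For $\delta\ge0$ and $\vartheta\in\mathbb R^d$ let $\mathcal D^\nu_\delta(\vartheta)$ be the closed convex hull of all vectors $\mathcal G^\nu_{A,a}(\tilde\vartheta)$, where $\|\tilde\vartheta-\vartheta\|\le\delta$ and $(A,a)$ is a $\delta$-approximation. Finally, let $\mathcal L_n$ be the convolution of $\mathcal L$ with a smooth probability density supported in the ball of radius $1/n$.

We use two properties of $\mathcal Z$. First, at every $(\theta,x)$, each hidden preactivation of the ReLU network equals $z(\theta,x)$ for some $z\in\mathcal Z$. Second, each $z\in\mathcal Z$ has a bias $b=b^k_i$ with

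$$
\partial z/\partial b\equiv1.\tag{2.1}
$$

### 2.2 Continuity properties of generalized gradients

**Lemma 2.2.** *Assume Setting 2.1 and let $R\ge1$. Then there exists $C<\infty$ such that for all $\nu$, $\delta\in[0,1]$, $\|\theta\|,\|\vartheta\|\le R$, and $\zeta\in\mathcal D^\nu_\delta(\vartheta)$ we have*

$$
\|\zeta\|\le C\qquad\text{and}\qquad\|\zeta-\mathcal G^\nu(\theta)\|\le C\,\omega_\nu(\theta,\|\vartheta-\theta\|+2\delta).
$$

*Proof of Lemma 2.2.* Both bounds are preserved under closed convex hulls. We may therefore take $\zeta=\mathcal G^\nu_{A,a}(\tilde\vartheta)$ as in Setting 2.1. Put $r=\|\vartheta-\theta\|+2\delta$, so that $r\ge\|\tilde\vartheta-\theta\|+\delta$, and fix $(x,y)\in E$.

Let $N^k$ be the preactivations for $\theta$ and the ReLU, and let $\tilde N^k$ be those for $\tilde\vartheta$ and $A$. We have $|A(\tilde u)-u^+|\le\delta+|\tilde u-u|$ for all $u,\tilde u$. By induction on $k$, all preactivations and activations are therefore uniformly bounded, and there is $C_1\ge1$ with

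$$
\|\tilde N^k-N^k\|+\|A(\tilde N^k)-(N^k)^+\|\le C_1r .
$$

Let $u$ and $\tilde u$ be corresponding hidden preactivations.

- If $|u|>2C_1r$, then $\tilde u$ has the sign of $u$ and $|\tilde u|\ge|u|/2$. Hence (1.2) gives $|a(\tilde u)-\mathbf 1_{(0,\infty)}(u)|\le8\delta^2/u^2\le8\varphi(u,r)$.
- If $|u|\le2C_1r$, then $\varphi(u,r)\ge(2C_1)^{-2}$. Hence $|a(\tilde u)-\mathbf 1_{(0,\infty)}(u)|\le3\le12C_1^2\varphi(u,r)$.

By (1.1), the backpropagation gradient is a fixed polynomial in the parameters, the input, the activations, the slopes, and $\nabla H$. All of these are bounded, and $\nabla H$ is locally Lipschitz continuous. So the two backpropagation gradients are bounded and differ by at most $Cr+C\sum_{z\in\mathcal Z}\varphi(z(\theta,x),r)$. Integrating with respect to $\nu$ gives the claim. ∎

Item (i) of the next lemma is known; see [16, Section 3]. We include the short argument.

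**Lemma 2.3.** *Assume Setting 2.1. Then*

*(i) $\mathcal L$ is locally Lipschitz continuous and $\nabla\mathcal L=\mathcal G$ almost everywhere,*

*(ii) for all $\vartheta$, $\delta>0$, and $n$ we have $\partial\mathcal L(\vartheta)\subseteq\mathcal D^\mu_\delta(\vartheta)$ and $\nabla\mathcal L_n(\vartheta)\in\mathcal D^\mu_{1/n}(\vartheta)$, and*

*(iii) if $\mu(z(\theta,x)=0)=0$ for all $z\in\mathcal Z$, then $\lim_{r\to0}\omega_\mu(\theta,r)=0$ and $\partial\mathcal L(\theta)=\{\mathcal G(\theta)\}$.*

*Proof of Lemma 2.3.* The integrand of $\mathcal L$ is locally Lipschitz continuous in $\theta$, uniformly on $E$. By (2.1), the zero set of each $z(\cdot,x)$ is a null set. By Fubini's theorem, for almost every $\theta$ no $z(\theta,x)$ vanishes for $\mu$-almost every $(x,y)$. At such points the integrand is differentiable, and its gradient is the backpropagation gradient. Dominated convergence gives (i).

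The set $\partial\mathcal L(\vartheta)$ is the convex hull of the limits of $\nabla\mathcal L$ along sequences that tend to $\vartheta$ and avoid any prescribed null set [12, Theorem 2.5.1]. Moreover, $\nabla\mathcal L_n(\vartheta)$ is an average of $\nabla\mathcal L$ over the ball of radius $1/n$ around $\vartheta$. Hence (i) implies (ii).

The first claim in (iii) follows by dominated convergence. The second follows from the first, from (ii), and from Lemma 2.2 with $\delta\to0$, because $\partial\mathcal L(\theta)$ is not empty. ∎

### 2.3 Occupation estimates near a kink

In the next lemma, $z$ plays the role of a preactivation, $D$ of a velocity error, and $\Delta$ of the resulting position error. The right-hand side of (2.2) does not depend on $D$.

**Lemma 2.4.** *Let $T,\Lambda\ge1$, let $z\in C^1([0,T],\mathbb R)$ satisfy $|z|\le\Lambda$, $|z'|\le\Lambda$, and $|z'(t)-z'(s)|\le\Lambda|t-s|^{1/3}$, and assume*

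$$
j:=\int_0^T\frac{dt}{|z(t)|+z'(t)^4}<\infty .
$$

*Then*

*(i) $z$ and $z'$ have no common zero, so that $z$ has finitely many zeros, and*

*(ii) for every non-decreasing $D\colon[0,T]\to(0,\infty)$ and $\Delta(t)=D(0)+\int_0^tD\,ds$ we have*

$$
\int_0^T\frac{\varphi(z(t),\Delta(t))}{D(t)}\,dt\le192\,(1+T)(4\Lambda)^3j.\tag{2.2}
$$

*Proof of Lemma 2.4.* Let $\rho=(|z|+z'^4)^{1/4}$. If $\rho(t_0)=0$, then $\rho(t)^4\le2\Lambda^4|t-t_0|^{4/3}$, which contradicts $j<\infty$. This proves (i) and shows that $\min\rho>0$.

Put $c=(4\Lambda)^{-3}$. Note that $c\rho^3\le c(2\Lambda)^3\le T$ and $\Delta\le(1+T)D$. Fix $t_0\in[0,T]$, write $\rho_0=\rho(t_0)$, and let $I\subseteq[0,T]$ be an interval of length $c\rho_0^3$ that contains $t_0$. On $I$ we have

$$
|z'-z'(t_0)|\le\rho_0/4,\qquad|z-z(t_0)|\le\rho_0^4/4,\qquad\rho^4\le4\rho_0^4.\tag{2.3}
$$

We claim that

$$
\int_I\frac{\mathbf 1\{|z|\le\Delta\}}{D}\,dt\le\frac{12(1+T)}{\rho_0}.\tag{2.4}
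$$

Suppose first that $|z(t_0)|\ge\rho_0^4/2$. Then $|z|\ge\rho_0^4/4$ on $I$. Wherever $|z|\le\Delta$ we thus have $D\ge\rho_0^4/(4(1+T))$, and the integral is at most $4c(1+T)/\rho_0$.

Otherwise $|z'(t_0)|\ge2^{-1/4}\rho_0$, so $|z'|\ge\rho_0/2$ on $I$. The times with $D\ge\rho_0/4$ contribute at most $4T/\rho_0$. Let $I'$ be the set of $t\in I$ with $|z(t)|\le\Delta(t)$ and $D(t)<\rho_0/4$. For $s<t$ in $I'$, the monotonicity of $D$ gives

$$
\frac{\rho_0}2(t-s)\le|z(t)-z(s)|\le\Delta(s)+\Delta(t)\le2\Delta(s)+\frac{\rho_0}4(t-s).
$$

Hence $t-s\le8(1+T)D(s)/\rho_0$. It follows that $\int_{I'\cap[s,T]}D^{-1}dt\le8(1+T)/\rho_0$ for every $s\in I'$. Letting $s$ decrease to $\inf I'$ proves (2.4).

By (2.3) we have $1/\rho_0\le(4/c)\int_I\rho^{-4}dt$. Now start at $s_0=0$ and form the intervals $[s_k,s_{k+1}]$ with $s_{k+1}=s_k+c\rho(s_k)^3$. Since $\min\rho>0$, one of them reaches $T$ after finitely many steps. Shift this last interval to the left so that it ends at $T$; it still contains its point $s_k$. The resulting intervals cover $[0,T]$, and almost every point is covered at most twice. Summing (2.4) yields

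$$
\int_0^T\frac{\mathbf 1\{|z|\le\Delta\}}{D}\,dt\le\frac{96(1+T)}c\,j.\tag{2.5}
$$

Finally, $\varphi(z,\Delta)=\int_1^\infty2q^{-3}\mathbf 1\{|z|\le q\Delta\}\,dq$. We apply (2.5) with $qD$ in place of $D$ and use $\int_1^\infty2q^{-2}dq=2$ to obtain (2.2). ∎

### 2.4 Lipschitz stability of trajectories

**Proposition 2.5.** *Assume Setting 2.1 and let $R,T\ge1$. Then there exists $C<\infty$ with the following property. Let $\nu$ be a probability measure on $E$, let $\delta\in(0,1]$ and $\tau\in[0,T]$, and let $\theta\in C^1([0,T],\mathbb R^d)$ satisfy $\|\theta\|_T\le R$. Let $\vartheta,u,\zeta\colon[0,\tau]\to\mathbb R^d$ be bounded and measurable, with $\|\vartheta(t)\|\le R$ and $\zeta(t)\in\mathcal D^\nu_\delta(\vartheta(t))$ for almost all $t$. Assume for all $t\in[0,\tau]$ that*

$$
\Big\|\vartheta(t)-\theta(t)-\int_0^t(u-\theta')\,ds\Big\|\le\delta,\tag{2.6}
$$

$$
\Big\|u(t)-\theta'(t)+\int_0^t\big(\gamma(u-\theta')+\zeta-\mathcal G^\nu(\theta)\big)\,ds\Big\|\le\delta.\tag{2.7}
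$$

*Then for all $t\in[0,\tau]$*

$$
\|\vartheta(t)-\theta(t)\|+\|u(t)-\theta'(t)\|\le\delta\exp\big(C(1+J_{\nu,T}(\theta))\big).
$$

*Proof of Proposition 2.5.* We may assume $J_{\nu,T}(\theta)<\infty$. Let $C_0$ be the constant of Lemma 2.2. For $t\in[0,T]$ define

$$
D(t)=3\delta+\int_0^{\min\{t,\tau\}}\Big(\gamma\|u-\theta'\|+C_0\,\omega_\nu(\theta,\|\vartheta-\theta\|+2\delta)\Big)ds,\qquad\Delta(t)=3\delta+\int_0^tD\,ds .
$$

On $[0,\tau]$, Lemma 2.2 and (2.7) give $\|u-\theta'\|\le D$. Then (2.6) gives $\|\vartheta-\theta\|+2\delta\le\Delta\le(1+T)D$. Since $\omega_\nu$ is non-decreasing in its second argument, we have almost everywhere

$$
\frac{D'}D\le\gamma+C_0(1+T)+C_0\sum_{z\in\mathcal Z}\int\frac{\varphi(z(\theta(t),x),\Delta(t))}{D(t)}\,d\nu.\tag{2.8}
$$

The functions $t\mapsto z(\theta(t),x)$ satisfy the bounds in Lemma 2.4 with a constant $\Lambda$ that depends only on $R$, $T$, $E$, and the architecture. Their integrals $j$, summed over $\mathcal Z$ and integrated with respect to $\nu$, equal $J_{\nu,T}(\theta)$.

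We integrate (2.8) over $[0,T]$ and apply Tonelli's theorem and (2.2). This gives $\log(D(T)/(3\delta))\le C(1+J_{\nu,T}(\theta))$. The quantity to be estimated is at most $(2+T)D(T)$, so the claim follows after enlarging $C$. ∎

## 3 Existence, uniqueness, and convergence rates

In this section we construct a solution of (1.4) along which $J$ is finite. Subsection 3.1 shows that the weight $\Psi_\mu$ is locally integrable, and Subsection 3.2 transfers this to the mollified dynamics. The main result, Theorem 3.3, then follows from Proposition 2.5.

### 3.1 Integrability of the weight

**Lemma 3.1.** *Assume Setting 2.1. Then*

*(i) $\Psi_\mu$ is locally integrable on $\mathbb R^{2d}$, and*

*(ii) if $\sigma>0$, $T>0$, and $v_0\in\mathbb R^d$, then for almost every $\theta_0\in\mathbb R^d$ the path $\bar\theta(t)=\theta_0+tv_0+\sigma\int_0^tB_s\,ds$ satisfies $J_{\mu,T}(\bar\theta)<\infty$ almost surely.*

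*Proof of Lemma 3.1.* By scaling, there is $c_0<\infty$ with

$$
\int_{\mathbb R}\frac{du}{|z|+u^4}=c_0|z|^{-3/4}\qquad\text{for all real }z\ne0.\tag{3.1}
$$

Fix $z\in\mathcal Z$ and $R>0$, and let $b$ be the bias in (2.1). Integrating first over $b$ shows that

$$
\sup_x\int_{\|\theta\|\le R}|z(\theta,x)|^{-3/4}\,d\theta<\infty.\tag{3.2}
$$

Again by (2.1), $\langle\nabla_\theta z,v\rangle$ is the $b$-component of $v$ plus a term that does not depend on this component. Integrating over this component with (3.1), and then using (3.2), proves (i).

For (ii), note that $\|\nabla_\theta z\|\ge1$. Hence $\langle\nabla_\theta z,v_0+\sigma B_t\rangle$ has a density bounded by $(2\pi\sigma^2t)^{-1/2}$. By the translation invariance of Lebesgue measure, (3.1), and (3.2),

$$
\int_{\mathbb R^d}\mathbb E\int_0^T\mathbf 1\{\|\bar\theta(t)\|\le R\}\,\Psi_\mu(\bar\theta(t),\bar\theta'(t))\,dt\,d\theta_0
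=\int_0^T\!\!\int_{\|\theta\|\le R}\mathbb E\,\Psi_\mu(\theta,v_0+\sigma B_t)\,d\theta\,dt
\le C\int_0^T\frac{dt}{\sqrt t}.
$$

This is finite for every $R\in\mathbb N$. Since each path $\bar\theta$ is bounded on $[0,T]$, item (ii) follows. ∎

### 3.2 A priori estimates for the mollified dynamics

**Lemma 3.2.** *Assume Setting 2.1 and the hypotheses of Theorem 1.1. Then equation (1.4) with $\nabla\mathcal L_n$ in place of $\mathcal G$ has a global solution $\theta_n$ with $\theta_n(0)=\Theta_0$, and for every $T\ge1$ we have almost surely*

$$
\liminf_{n\to\infty}S_n<\infty,\qquad\text{where}\quad S_n=\sup_{t\le T}\|(\theta_n(t),\theta_n'(t))\|+J_{\mu,T}(\theta_n).\tag{3.3}
$$

*Proof of Lemma 3.2.* We first consider deterministic initial values $(\theta_0,v_0)$. The drift is smooth, so there is a unique maximal solution. Let $U_n=\frac12\|\theta_n'\|^2+\mathcal L_n(\theta_n)\ge0$. The values $U_n(0)$ are bounded uniformly in $n$ and locally uniformly in $(\theta_0,v_0)$.

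*Case $\sigma=0$.* The energy $U_n$ is non-increasing. So the solutions are global, and those that start in a ball $Q\subseteq\mathbb R^{2d}$ stay up to time $T$ in a ball $Q'$ that does not depend on $n$. By Liouville's formula, the time-$t$ flow map is injective with Jacobian determinant $e^{-\gamma dt}$. Therefore

$$
\int_QJ_{\mu,T}(\theta_n)\,d(\theta_0,v_0)\le Te^{\gamma dT}\int_{Q'}\Psi_\mu ,
$$

and the right-hand side is finite by Lemma 3.1(i). Fatou's lemma gives (3.3) for almost every $(\theta_0,v_0)$. This suffices, because in this case $(\Theta_0,V_0)$ has a density.

*Case $\sigma>0$.* By Itô's formula, $U_n(t)+\sigma^2d(T-t)/2$ is a non-negative local supermartingale up to the explosion time. Hence the solutions are global and

$$
\mathbb P\Big(\sup_{t\le T}U_n(t)\ge q\Big)\le\frac{U_n(0)+\sigma^2dT/2}{q}\qquad\text{for all }q>0.
$$

In particular, the first summand of $S_n$ is bounded in probability, uniformly in $n$.

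Fix $R$ and multiply the drift by a smooth compactly supported function that equals $1$ on the ball of radius $R$ in $\mathbb R^{2d}$. This does not change the solution before it leaves the ball. The new drift is bounded by a constant $C_R$ that does not depend on $n$. By Girsanov's theorem, the law of the new solution has a density with respect to the law of $\bar\theta$, and the second moment of this density is at most $\exp(C_R^2T/\sigma^2)$. The Cauchy–Schwarz inequality gives

$$
\mathbb P\Big(\sup_{t\le T}\|(\theta_n,\theta_n')\|<R,\ J_{\mu,T}(\theta_n)>q\Big)\le e^{C_R^2T/(2\sigma^2)}\,\mathbb P\big(J_{\mu,T}(\bar\theta)>q\big)^{1/2}.
$$

By Lemma 3.1(ii), for every $v_0$ and almost every $\theta_0$ we therefore have $\sup_n\mathbb P(S_n>q)\to0$ as $q\to\infty$. Since $\mathbb P(S_n\to\infty)\le\liminf_n\mathbb P(S_n>q)$ for every $q$, this gives (3.3) for these initial values. Independence and Fubini's theorem extend it to $(\Theta_0,V_0)$. ∎

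### 3.3 Well-posedness and convergence of momentum methods

**Theorem 3.3.** *Assume Setting 2.1 and the hypotheses of Theorem 1.1. Then the processes $\theta_n$ of Lemma 3.2 converge almost surely, in $C^1$ on compact intervals, to a process $\theta$, and for every $T\ge1$ the following statements hold.*

*(i) Almost surely $\theta(0)=\Theta_0$, the path $\theta$ solves (1.4) and (1.5), and $\|\theta\|_T+J_{\mu,T}(\theta)<\infty$. Moreover, for $\mu$-almost every $(x,y)$, there are only finitely many $t\in[0,T]$ at which a hidden preactivation vanishes at $(\theta(t),x)$.*

*(ii) Almost surely there exists $K\in[1,\infty)$ with the following property. Let $\delta\in(0,1/K)$, $\tau\in(0,T]$, and $\vartheta\in C^1([0,\tau],\mathbb R^d)$, let $\zeta$ be measurable with $\zeta(t)\in\mathcal D^\mu_\delta(\vartheta(t))$ for almost all $t$, and assume*

$$
\|\vartheta(0)-\Theta_0\|\le\delta,\qquad\sup_{t\le\tau}\Big\|\vartheta'(t)-V_0+\int_0^t(\gamma\vartheta'+\zeta)\,ds-\sigma B_t\Big\|\le\delta .
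$$

*Then $\|\vartheta-\theta\|+\|\vartheta'-\theta'\|\le K\delta$ on $[0,\tau]$.*

*(iii) Item (iii) of Theorem 1.1 holds.*

*Proof of Theorem 3.3.* Write $w=\sigma B$. Almost surely $w$ is $1/3$-Hölder continuous on $[0,T]$.

*Step 1: existence.* Fix an outcome with this property and with (3.3), and choose a subsequence along which $S_n$ is bounded. Along it the functions $\theta_n'-w$ are uniformly Lipschitz continuous. By the Arzelà–Ascoli theorem, a further subsequence converges in $C^1([0,T],\mathbb R^d)$ to a path $\theta$ with $\|\theta\|_T<\infty$. Fatou's lemma gives $J_{\mu,T}(\theta)<\infty$.

By Lemma 2.4(i), for $\mu$-almost every $(x,y)$ each function $t\mapsto z(\theta(t),x)$ has finitely many zeros. By Fubini's theorem, Lemma 2.3(iii) therefore applies at $\theta(t)$ for almost every $t$. For such $t$ we have $\partial\mathcal L(\theta(t))=\{\mathcal G(\theta(t))\}$. In addition, Lemmas 2.2 and 2.3 show that along the subsequence

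$$
\|\nabla\mathcal L_n(\theta_n(t))-\mathcal G(\theta(t))\|\le C\,\omega_\mu\big(\theta(t),\|\theta_n(t)-\theta(t)\|+2/n\big)\to0 .
$$

By dominated convergence, $\theta$ solves (1.4) and (1.5) on $[0,T]$.

*Step 2: stability.* Let $R=\|\theta\|_T+1$ and $K=\exp(C(1+J_{\mu,T}(\theta)))$, with $C$ from Proposition 2.5. Given $\vartheta$ and $\zeta$ as in (ii), let $\tau'$ be the first time with $\|\vartheta\|=R$, or $\tau'=\tau$ if there is none. Subtracting (1.4) shows that (2.6) and (2.7) hold on $[0,\tau']$ with $u=\vartheta'$ and $\nu=\mu$. Proposition 2.5 gives the bound $K\delta<1$ on $[0,\tau']$. Hence $\|\vartheta(\tau')\|<R$, and so $\tau'=\tau$.

By Lemma 2.3(ii), this estimate applies to $\vartheta=\theta_n$ with $\delta=1/n$ for large $n$. So the whole sequence converges to $\theta$. In particular, $\theta$ is measurable and depends neither on the subsequence nor on $T$. This proves (i) and (ii).

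*Step 3: consistency of the algorithm.* Fix $p\in(0,1)$. Choose a deterministic $R\ge1$ such that the event

$$
\Omega_0=\Big\{\|\theta\|_T\le R,\ J_{\mu,T}(\theta)\le R,\ \sup_{t\le T}\|w(t)\|\le R\Big\}
$$

has probability at least $1-p/2$. From now on, constants are deterministic and do not depend on $h,\lambda,\varepsilon,(A,a),M,m$. We may assume $\mathcal E\le1$.

Put $Y_k=\Theta_k+\lambda hV_k$. Let $k_1$ be the minimum of $\lfloor T/h\rfloor$ and the first $k$ with $\|\Theta_k\|+\|V_k\|>R+1$. On $\Omega_0$ and for $k<k_1$ we have $\|Y_k\|\le R+1$. Lemma 2.2, applied to Dirac measures, then gives $\|\Gamma_k\|\le C$, and hence $\|V_{k+1}\|\le C$.

For $t\in[kh,(k+1)h)$ define

$$
\vartheta(t)=Y_k,\qquad u(t)=V_k+w(t)-w(kh),\qquad\zeta(t)=\mathcal G^\nu_{A,a}(Y_k),
$$

and let $I(t)=\int_0^t\big(w(s)-w(h\lfloor s/h\rfloor)\big)ds$. Let $t\le k_1h$ and $k=\lfloor t/h\rfloor$. By (1.3), the vector in (2.6) equals

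$$
\lambda hV_k+h(V_k-V_0)-(t-kh)V_k-I(t).
$$

By (1.3) and (1.4), the vector in (2.7) equals

$$
(t-kh)\big(\gamma V_k+\zeta(t)\big)+\gamma I(t)-h\sum_{j<k}\big(\Gamma_j-\mathcal G^\nu_{A,a}(Y_j)\big)+\int_0^t\big(\mathcal G(\theta)-\mathcal G^\nu(\theta)\big)ds .
$$

On $\Omega_0$ both vectors have norm at most $C(h+Z_1+Z_2+Z_3)$, where

$$
Z_1=\max_{kh\le T}\|I(kh)\|,\qquad
Z_2=\max_{kh\le T}\Big\|h\sum_{j<k}\mathbf 1\{\|Y_j\|\le R+1\}\big(\Gamma_j-\mathcal G^\nu_{A,a}(Y_j)\big)\Big\|,
$$

$$
Z_3=\mathbf 1_{\Omega_0}\int_0^T\|\mathcal G^\nu(\theta(t))-\mathcal G(\theta(t))\|\,dt .
$$

We estimate these three terms.

- The increments of $k\mapsto I(kh)$ are independent and centred, with second moment $\sigma^2dh^3/3$. Doob's inequality gives $\mathbb EZ_1\le Ch$.
- Given $(\Theta_0,V_0,B,\nu)$, the sum in $Z_2$ is a martingale whose increments have second moment at most $Ch^2/m$. Hence $\mathbb EZ_2\le C\sqrt{h/m}$.
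- The path $\theta$ and the event $\Omega_0$ are independent of $\nu$. Given them, $\mathcal G^\nu(\theta(t))$ is an average of $M$ independent bounded vectors with mean $\mathcal G(\theta(t))$. Hence $\mathbb EZ_3\le CM^{-1/2}$.

The same independence gives $\mathbb E[\mathbf 1_{\Omega_0}J_{\nu,T}(\theta)]=\mathbb E[\mathbf 1_{\Omega_0}J_{\mu,T}(\theta)]\le R$.

*Step 4: convergence of the algorithm.* By Markov's inequality, there is $C'\ge1$ such that with probability at least $1-p$ the following hold together: $\Omega_0$ occurs, $J_{\nu,T}(\theta)\le4R/p$, and (2.6) and (2.7) are satisfied on $[0,k_1h]$ with $\delta=C'\mathcal E$. Since $\varepsilon\le\delta$, we also have $\zeta(t)\in\mathcal D^\nu_\delta(\vartheta(t))$.

If $\delta\le1$, Proposition 2.5 applies with $R+1$ in place of $R$. Together with $\|Y_k-\Theta_k\|\le Ch$, it yields a deterministic $K\ge C'$ with

$$
\|\Theta_k-\theta(kh)\|+\|V_k-\theta'(kh)\|\le K\mathcal E\qquad\text{for all }k\le k_1 .
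$$

If $\mathcal E\le1/K$, then indeed $\delta\le1$, and the last estimate gives $\|\Theta_{k_1}\|+\|V_{k_1}\|\le R+1$. Therefore $k_1=\lfloor T/h\rfloor$, which proves (iii). ∎

*Proof of Theorem 1.1.* Items (i) and (iii) are contained in Theorem 3.3, and so is the fact that $\theta$ solves (1.5). By Lemma 2.3(ii), any other solution of (1.5) satisfies the hypotheses of Theorem 3.3(ii) for every small $\delta>0$. It therefore equals $\theta$. ∎

## 4 On the necessity of the hypotheses

Subsection 4.1 removes the momentum, and Subsection 4.2 removes the randomness of the velocity. In both cases a conclusion of Theorem 1.1 fails on an open set of initial parameters.

### 4.1 Training without momentum

Under gradient descent, a first-layer ReLU neuron that has become inactive on all data stays inactive. A smoothed neuron instead retraces its path when the force on it is reversed. This is an instance of the entry–exit phenomenon of slow–fast systems [15].

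**Proposition 4.1.** *Let $\ell_L=1$ and $H(u,y,\theta)=\frac12(u-y)^2$, and let $\mu$ be uniform on points $(x_i,y_i)_{i=1}^M$ with distinct inputs. Assume that $x_1$ is a vertex of the convex hull of the inputs and that $y_1\ne\bar y:=\frac1M\sum_iy_i$. Then there exist a non-empty open set $U\subseteq\mathbb R^d$ and $T,c>0$ with the following property.*

*Let $A_n\in C^1(\mathbb R,\mathbb R)$, let $(A_n,A_n')$ be $\varepsilon_n$-approximations with $\varepsilon_n\to0$, let $A_n'$ be $\Lambda_n$-Lipschitz continuous, and assume*

$$
e^{\Lambda_n}\sup_{u\le-1}|A_n'(u)|\to0.\tag{4.1}
$$

*Let $\Theta^\eta_{k+1}=\Theta^\eta_k-\eta\,\mathcal G(\Theta^\eta_k)$ and $\vartheta_n'=-\mathcal G^\mu_{A_n,A_n'}(\vartheta_n)$ start at the same point of $U$. Then $\|\Theta^\eta_{\lfloor T/\eta\rfloor}-\vartheta_n(T)\|\ge c$ for all small $\eta>0$ and all large $n$.*

Condition (4.1) holds for softplus, GELU, and SiLU with sharpness $n$, and for all $A_n$ that vanish on $(-\infty,-1]$.

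*Proof of Proposition 4.1.* Write $\bar x_i=(x_i,1)$ and $\theta=(\mathbf w,\xi)$, where $\mathbf w$ consists of the incoming weights and the bias of the first neuron of the first hidden layer. Put $z=\langle\mathbf w,\bar x_1\rangle$. Choose $\theta^*=(\mathbf w^*,\xi^*)$ as follows.

- We have $\langle\mathbf w^*,\bar x_1\rangle=0$ and $\langle\mathbf w^*,\bar x_i\rangle\le-2$ for $i\ge2$. This is possible because $x_1$ is a vertex.
- The other neurons of the first hidden layer have weights $0$ and bias $-2$.
- All weights and biases of the later hidden layers equal $1$.
- The output weights equal $\operatorname{sign}(y_1-\bar y)$, and the output bias makes the output equal to $y_1$ on all $x_i$.

Near $\theta^*$ the ReLU network has output $F(\xi,z^+)$ at $x_1$ and $F(\xi,0)$ at the other inputs, where $F$ is a polynomial. We have $\nabla_\xi F(\xi^*,0)\ne0$, and $\partial_2F(\xi^*,0)$ has the sign of $y_1-\bar y$. The risk equals $\Phi(\xi,z^+)$, where

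$$
\Phi(\xi,q)=\frac1{2M}\Big[(F(\xi,q)-y_1)^2+\sum_{i\ge2}(F(\xi,0)-y_i)^2\Big].
$$

Let $f=-\|\bar x_1\|^2\partial_2\Phi$, and let $\xi^0$ solve $\xi'=-\nabla_\xi\Phi(\xi,0)$ with $\xi^0(0)=\xi^*$. Then $f(\xi^0(t),0)=\kappa t+O(t^2)$ with

$$
\kappa=M^{-1}\|\bar x_1\|^2\,\|\nabla_\xi F(\xi^*,0)\|^2\,(y_1-\bar y)\,\partial_2F(\xi^*,0)>0 .
$$

For small $\tau>0$ put $T=4\tau$, and let $U$ be the open ball of radius $\tau^3$ around $\big(\mathbf w^*+\frac32\kappa\tau^2\bar x_1/\|\bar x_1\|^2,\ \xi^0(-2\tau)\big)$.

Consider either $\vartheta_n$ or the piecewise linear interpolation of $\Theta^\eta$ on $[0,T]$. The speed is bounded, so the path stays within $O(\tau)$ of $\theta^*$. All hidden preactivations other than $z$ stay away from $0$. Thus, for small $\eta$ and large $n$,

$$
\xi'=-\nabla_\xi\Phi(\xi,z^+)+o(1),\qquad z'=\hat f(t)\,s(t)+r(t),\qquad\hat f=f(\xi,z^+)+o(1),
$$

where the $o(1)$ terms are uniform in $t$. For gradient descent, $r=0$ and $s(t)$ indicates whether $z>0$ at the last grid point. For $\vartheta_n$, we have $s=A_n'(z)$ and $|r|\le C\sup_{u\le-1}|A_n'(u)|$. In both cases $|s|\le3$.

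Take $\eta$ so small and $n$ so large that $r$ and the $o(1)$ terms are at most $\tau^2$ in norm. Since $f(\xi^*,0)=0$, we have $\hat f=O(\tau)$, and hence $z=O(\tau^2)$. Gronwall's inequality then gives $\xi(t)=\xi^0(t-2\tau)+O(\tau^3)$, so that $\hat f(t)=\kappa(t-2\tau)+O(\tau^2)$. With $P(t)=\int_0^t\hat f$ we obtain

$$
z(0)=\tfrac32\kappa\tau^2+O(\tau^3),\qquad P(2\tau)=-2\kappa\tau^2+O(\tau^3),\qquad P(T)=O(\tau^3).
$$

The constants in these estimates do not depend on $\tau$, $\eta$, or $A_n$. We now fix $\tau$ sufficiently small.

If gradient descent had $z>0$ at all grid points in $[0,2\tau]$, then $z(2\tau)=z(0)+P(2\tau)\le-\kappa\tau^2/4$, which is impossible for small $\eta$. So $z\le0$ at one of these grid points. From then on $\mathbf w$ does not move, and $z\le0$ at step $\lfloor T/\eta\rfloor$.

For $\vartheta_n$, let $\psi$ solve $\psi'=A_n'(\psi)$ with $\psi(0)=z(0)$. Then $\psi\circ P$ solves the equation for $z$ without the term $r$. Since $\int_0^T|\hat f|\le1$, Gronwall's inequality and (4.1) give

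$$
|z(T)-\psi(P(T))|\le Te^{\Lambda_n}\sup|r|\to0 .
$$

Because $|\psi'|\le3$, we have $\psi(P(T))=z(0)+O(\tau^3)$. Hence $z(T)\ge\kappa\tau^2$ for large $n$, and the claim holds with $c=\kappa\tau^2/\|\bar x_1\|$. ∎

### 4.2 Noiseless training from rest

The next construction uses a classical fact of geometrical optics: the tangent lines to a family of geodesics on a surface are the gradient lines of a solution of the eikonal equation.

**Proposition 4.2.** *Let $\gamma\ge0$, $\sigma=0$, $V_0=0$, $L=3$, and $\ell_0=\dots=\ell_3=1$. Then there exist $y\in\mathbb R$, $\varrho\in C^\infty(\mathbb R^6,[0,\infty))$, and a non-empty open set $U\subseteq\mathbb R^6$ such that for $\mu=\delta_{(0,y)}$, $H(u,y,\theta)=\frac12(u-y)^2+\varrho(\theta)$, and every $\Theta_0\in U$, equation (1.4) has two different solutions starting at $\Theta_0$ on some interval $[0,T]$. Both also solve (1.5).*

*Proof of Proposition 4.2.* Put $\xi=(b^1,W^2,b^2)$ and $z(\xi)=\xi_1\xi_2+\xi_3$. For $\xi_1>0$ the output at the input $0$ is $W^3z^++b^3$. Let $\Sigma=\{z=0\}$ and $P=(1,0,0)\in\Sigma$. The unit vector $e_0=(1,-1,1)/\sqrt3$ is tangent to $\Sigma$ at $P$ and satisfies $\nabla^2z(e_0,e_0)<0$.

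Near $P$, let $s$ be the signed geodesic distance in $\Sigma$ from a smooth curve through $P$ that is orthogonal to $e_0$. We choose the sign so that the unit vector field $e=\nabla_\Sigma s$ satisfies $e(P)=e_0$. Define $\Xi(q,r)=q-re(q)$ for $q\in\Sigma$ near $P$. Since $z$ is quadratic,

$$
z(\Xi(q,r))=\tfrac12r^2\,\nabla^2z(e(q),e(q))<0\qquad\text{for }r\ne0.\tag{4.2}
$$

Differentiating $\langle\nabla z,e\rangle=0$ along $e$ gives $\langle\nabla z,D_ee\rangle=-\nabla^2z(e,e)\ne0$. Hence the Jacobian determinant of $\Xi$ at $(P,r)$ is a non-zero multiple of $r$ plus $O(r^2)$. Fix a small $r_0>0$ such that $\Xi$ is a diffeomorphism near $(P,r_0)$, and put $Q=\Xi(P,r_0)$.

Near $Q$ define $S(\Xi(q,r))=s(q)-r+r_0$. From $\langle e,d\Xi\rangle=ds-dr$ we obtain $\nabla S(\Xi(q,r))=e(q)$. So the gradient lines of $S$ are straight lines, and each of them touches $\Sigma$.

Choose $\eta\in(0,r_0/4)$ so small that $S$ is defined on the ball of radius $4\eta$ around $Q$ and $S(Q+re_0)=r$ for $|r|<4\eta$. Let $\chi\ge0$ be smooth, equal to $1$ on the ball of radius $2\eta$ around $Q$, and supported in the ball of radius $3\eta$. Let $\psi\ge0$ be smooth, with $\psi'<0$ on $(-\infty,\eta)$ and $\psi=0$ on $[\eta,\infty)$. For $\kappa>0$ put

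$$
\varrho(\theta)=\kappa\,\chi(\xi)\,\psi(S(\xi)).
$$

This function vanishes for $\xi$ near the segment $\{Q+re_0\colon 3\eta/2\le r\le2r_0\}$.

Start from rest with $\xi(0)=\Xi(q,r)$ close to $Q$, with $W^3\in(1,2)$, and with $|b^3|<1$. As long as $z<0$, the weight $W^3$ is constant and $\xi$ feels only the force $-\nabla\varrho$. Therefore $\xi(t)=\xi(0)+(\alpha(t)-\alpha(0))e(q)$, where

$$
\alpha''+\gamma\alpha'=-\kappa\psi'(\alpha),\qquad\alpha(0)=S(\xi(0)),\qquad\alpha'(0)=0 .
$$

After rescaling time by $\sqrt\kappa$, the friction becomes $\gamma/\sqrt\kappa$. Without friction, $\alpha$ tends to infinity with positive speed. So we can fix a large $\kappa$ and a neighbourhood of $Q$ from which $\xi$ reaches the contact point $q$ at a time $\tau\le1$. The speed at that time is positive and bounded independently of $y$. By (4.2) we have $z<0$ before $\tau$, and $z=z'=0$ at $\tau$.

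Until then the residual $R=y-b^3$ solves $R''+\gamma R'+R=0$ with $R'(0)=0$. For $y>1$ this gives $|R|\le R(0)$ and $|R'(t)|\le tR(0)$. Hence $R(\tau)\ge R(0)/2\ge(y-1)/2$.

There are two ways to continue for a short time after $\tau$. If we keep the smooth equation in which $z^+$ is replaced by $0$, then $z<0$ after $\tau$ by (4.2). If we switch to the smooth equation in which $z^+$ is replaced by $z$, then

$$
z''(\tau+)=\nabla^2z(\xi'(\tau),\xi'(\tau))+W^3R(\tau)\|\nabla z(q)\|^2 .
$$

For large $y$ this is positive, so $z>0$ shortly after $\tau$. In both cases the force equals $-\nabla\mathcal L=-\mathcal G$ at all times other than $\tau$. Hence both continuations solve (1.4) and (1.5). ∎
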